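# Minimax complexity of distributed learning with stale compressed gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a master can minimize a smooth, strongly convex sum when its workers report delayed gradients through an unbiased quantizer. We give an accelerated master update and prove lower bounds that hold for every randomized update rule. The bounds match up to a universal constant, and their ratio tends to one at high accuracy when compression is the bottleneck. The cost of delay can be accelerated, but the cost of compression cannot: it is linear in the condition number even for two workers with a common minimizer. Up to a logarithmic factor, the same obstruction holds for QSGD and for the ternary quantizer.

## 1. Introduction

Training a model on data held by $m$ workers leads to the problem
$$
\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x)=\sum_{i=1}^m f_i(x). \tag{1.1}
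$$
Here each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex and $\bar L$-smooth. In a parameter server, gradients arrive late and are compressed to save bandwidth. Khirirat, Feyzmahdavian and Johansson [1] modeled both effects by the quantized incremental aggregated gradient (Q-IAG) iteration
$$
x_{k+1}=x_k-\gamma\sum_{i=1}^m Q\big(\nabla f_i(x_{k-\tau_k^i})\big),\qquad \tau_k^i\le\tau, \tag{1.2}
$$
where $Q$ is unbiased and has relative variance $\beta$.

Their main result [1, Theorem 6.1] gives linear convergence to a neighborhood of the minimizer $x^\star$. The size of the neighborhood is governed by a bound $\zeta^2$ on $\sum_i\|\nabla f_i(x^\star)\|^2$. For $\tau\ge1$, their estimate takes at least on the order of
$$
m\sigma(1+\beta)\,\tau^3L^2\bar L^2/\mu^2 \tag{1.3}
$$
iterations to halve the transient error, where $\sigma\in[1,m]$ measures data sparsity. We ask for the best guarantee that any master can extract from the same messages.

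**Contributions.** Suppose that $\|x_0-x^\star\|\le R$ and that every worker sends a new message at least once in $T$ iterations. The analysis in [1] corresponds to $T=1$. Put $\ell=\log(R^2/\varepsilon)$ and
$$
S=\frac{\beta\zeta^2}{\mu^2\varepsilon}+\frac{\beta L}{\mu}\,\ell,
\qquad
D=(\tau+T)\sqrt{\frac{\bar L}{\mu}}\;\ell. \tag{1.4}
$$
For independent quantizers, $\ell\ge8$ and a mild condition on the smoothness constants, we show that the optimal number $K^\star$ of iterations for mean squared error $\varepsilon$ satisfies
$$
\max\Big\{\frac{TS}{8},\ (1-3\ell^{-1/4})\,TS,\ \frac D{20}\Big\}
\le K^\star\le
(1+15\eta)(1+2\ell^{-1/2})\,TS+\frac{4D}{\eta}
$$
for every $\eta\in(0,1/8]$. Thus $K^\star=\Theta(TS+D)$, and both terms of $S$ have exact leading constant one.

The upper bound changes only the master. It extends to the dependent quantizers allowed in [1] at the price of a factor at most $\sigma$ on $S$. The lower bound makes no linear-span assumption. We also show that QSGD [2] requires the term $\beta L\ell/\mu$ in high dimension, up to a factor $O(\log(L/\mu))$.

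**Related work.** Sharper analyses of the synchronous form of (1.2) are known, e.g. [6]. For one worker, Li et al. [4] obtain the accelerated complexity $O((1+\beta)\sqrt{L/\mu}\log(1/\varepsilon))$. Our results show that this rate does not extend to two workers who compress their gradients.

DIANA [3] and ADIANA [4] instead compress the difference between a gradient and a stored shift. They converge linearly, and the compression cost of ADIANA scales as $\beta(1+\sqrt{L/\mu})$ in the analysis of He, Huang and Yuan [5], who prove a matching bound for linear-spanning methods. Iosub and Levy [10] compress local momentum estimates. These methods use different messages, and our lower bounds quantify what is lost by keeping those of (1.2).

The closest upper bounds are the accelerated minibatch results for state-dependent noise of Woodworth and Srebro [7] and Ilandarideva et al. [8]. Combined with waiting for delayed messages, they lead to bounds of the form $O(TS+D)$, up to the choice of error measure, but not to sharp constants. The lower bounds in [7, 9] concern sampled losses or stochastic oracles under growth conditions. They do not cover an oracle that reports every component with noise proportional to that component's gradient. The single-worker rate of [4] shows that this distinction matters. To our knowledge, the lower bound $\beta L\ell/\mu$, its QSGD counterpart and the sharp constants are new.

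Several ingredients are borrowed. Our iteration is a variant of the accelerated schemes in [12, 13]. The order of the delay term is known for span methods [11], and our proof of it adapts [12, 14]. Haar matrices were used to prove hardness of one-sided matrix–vector access in [15], and we add noisy transposed products to that setting. Bounding oracle complexity through accumulated information is classical [16].

## 2. Notations and Assumptions

Norms are Euclidean, logarithms are natural, and $v^j$ is the $j$th coordinate of $v$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\mathrm{KL}$ for relative entropy.

**Assumption 2.1.** Every $f_i$ is convex and $L$-smooth. Their sum $f$ is $\mu$-strongly convex and $\bar L$-smooth.

**Assumption 2.2.** We have $\|x_0-x^\star\|\le R$ and $\sum_i\|\nabla f_i(x^\star)\|^2\le\zeta^2$.

All of these constants, as well as $\beta$, $\tau$ and $T$, are available to the master.

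To measure sparsity, let $\chi$ be the largest number of components that depend on one coordinate. Such components form a clique in the conflict graph of [1]. If that graph has maximum degree $\Delta_{\max}$ and average degree $\Delta_{\rm ave}$, then $\chi\le1+\Delta_{\max}$ and $\chi^2\le m+\chi(\chi-1)\le m(1+\Delta_{\rm ave})$. Hence
$$
\chi\le\sigma:=\min\Big\{\sqrt{m(1+\Delta_{\rm ave})},\,1+\Delta_{\max}\Big\}.
$$

## 3. Unbiased random quantization with stale messages

**Definition 3.1** ([1]). A random map $Q$ is an *unbiased random quantizer* (URQ) with variance parameter $\beta$ if, for all $v$,
$$
\operatorname{supp}Q(v)\subseteq\operatorname{supp}v,\qquad \mathbf E\,Q(v)=v,\qquad \mathbf E\|Q(v)-v\|^2\le\beta\|v\|^2 .
$$

The parameter $\alpha$ of [1] equals $1+\beta$.

At iteration $k\ge0$ the master holds $x_k$, and some workers report. A reporting worker $i$ delivers $Q(\nabla f_i(x_{k-\tau_k^i}))$. The master then selects $x_{k+1}$ by an arbitrary measurable, randomized rule that uses all messages received so far.

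**Assumption 3.2.** The delays satisfy $0\le\tau_k^i\le\min\{\tau,k\}$, and every worker reports at least once in any $T$ consecutive iterations. The reporting workers and their delays may depend on the past, but are fixed before the quantizers of that iteration are drawn. Definition 3.1 holds conditionally on this information.

An implementation of (1.2) that stores and reuses old messages is covered with $T=\tau+1$. We set $\nu=1$ if the quantizers within each iteration are conditionally independent, and $\nu=\chi$ otherwise.

A *round at $y$ with batch size $B$* lasts $\tau+TB$ iterations. The master keeps $x_k=y$ and ignores the messages of the first $\tau$ iterations. It then averages the next $B$ messages of each worker and adds these $m$ averages to form a vector $G$.

**Lemma 3.3.** *Under Assumptions 2.1, 2.2 and 3.2, conditionally on the history before the round,*
$$
\mathbf E\,G=\nabla f(y),\qquad
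\mathbf E\|G-\nabla f(y)\|^2\le\frac{\nu\beta}{B}\Big(\zeta+\sqrt{L\langle\nabla f(y),y-x^\star\rangle}\Big)^2 .
$$

*Proof.* See Appendix A. ∎

## 4. Accelerated Quantized Gradient Method

Fix $\eta\in(0,1/8]$ and let $\theta=\eta\sqrt{\mu/\bar L}$. For $t\ge0$ define
$$
\theta_t=\theta\min\{1,(t+1)\theta\},\qquad
\gamma_t=\frac{\theta_t}{\mu},\qquad
c_t=\frac\eta\mu\min\{1,t\theta\}^2 .
$$
The method tracks the error levels $r_0=R^2$, $r_{t+1}=(1-(1-4\eta)\theta_t)\,r_t$. With $Z_t=\zeta+\sqrt{L\mu r_t}$, set
$$
\omega_t=\frac{\sqrt{L\mu r_t}}{Z_t},\qquad
\lambda_t=\theta_t(2-4\eta-\omega_t),\qquad
B_t=1+\Big\lfloor\frac{(1+2\eta)\nu\beta\,\theta_tZ_t^2}{\mu^2r_t}\Big\rfloor .
$$
Starting from $w_0=z_0=x_0$, the master computes
$$
\begin{aligned}
y_t&=\frac{c_tw_t+2\gamma_tz_t}{c_t+2\gamma_t},\\
w_{t+1}&=y_t-\frac{2\eta}{\bar L}\,G_t,\\
z_{t+1}&=(1-\lambda_t)z_t+\lambda_ty_t-\gamma_tG_t,
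\end{aligned} \tag{4.1}
$$
where $G_t$ comes from a round at $y_t$ with batch size $B_t$.

Standard accelerated schemes take $\lambda_t=\mu\gamma_t$. Here $\lambda_t/(\mu\gamma_t)$ is close to one when the noise is mostly proportional to the error, and close to two when it is mostly constant. This is how a single method attains both optimal constants.

**Theorem 4.1.** *Let Assumptions 2.1, 2.2 and 3.2 hold. Then (4.1) satisfies $\mathbf E\|z_t-x^\star\|^2\le r_t$ for all $t$. If $\ell\ge1$, it reaches mean squared error $\varepsilon$ within*
$$
(1+15\eta)(1+2\ell^{-1/2})\,\nu TS+\frac{4D}{\eta}
$$
*iterations, where $S$ and $D$ are given by (1.4).*

*Proof.* See Appendix B. ∎

In the setting of [1, Theorem 6.1], this replaces the time scale (1.3) by $(\tau+1)\sqrt{\bar L/\mu}+\nu\beta L/\mu$, with $\nu\le\sigma$, and the error tends to zero. The number of messages used from each worker is $O(\nu S+\sqrt{\bar L/\mu}\,\ell/\eta)$, whatever the delays.

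## 5. Lower Bounds for Arbitrary Masters

Let $K^\star$ be the least $K$ with the following property. In every dimension, some master guarantees $\mathbf E\|x_K-x^\star\|^2\le\varepsilon$ for all losses, schedules and independent URQs that satisfy our assumptions. Throughout this section, $\beta>0$ and
$$
2\lceil\mu/L\rceil L\le\bar L\le mL. \tag{5.1}
$$
For $\mu\le L$ this reads $2L\le\bar L\le mL$, which allows two workers to act on the same variables.

**Theorem 5.1.** *Suppose that (5.1) holds. Then:*

1. *$K^\star\ge T\beta L\ell/\mu$ for every $\ell>0$, even if $\zeta=0$.*
2. *$K^\star\ge\max\{1/8,\,1-3\ell^{-1/4}\}\,TS$ for $\ell\ge8$.*
3. *$K^\star\ge D/20$ for $\ell\ge8$.*

*These bounds remain valid if the master knows the quantizer and the schedule.*

*Proof.* See Appendix D. ∎

In the instance behind the first bound, every nonzero worker gradient is dominated by a block that says almost nothing about $x^\star$. The quantization noise scales with that block and masks the informative one. No choice of query point improves the ratio between the two.

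**Corollary 5.2.** *If (5.1) holds and $\ell\ge8$, then*
$$
\tfrac1{28}(TS+D)\le K^\star\le5TS+32D .
$$
*Moreover, $K^\star/(TS)\to1$ along any sequence of such parameters with $\ell\to\infty$ and $D/(TS)\to0$.*

*Proof.* Combine Theorems 4.1 and 5.1. Take $\eta=1/8$ for the first claim and $\eta=\sqrt{D/(TS)}$ for the second. ∎

When the workers share a minimizer and compression is heavy, the plain iteration is already nearly unimprovable.

**Corollary 5.3.** *Suppose that (5.1) holds, $\zeta=\tau=0$, $T=1$ and $\beta L\ge\bar L-\mu$. For every $\ell>0$,*
$$
\frac{\beta L}{\mu}\,\ell\le K^\star\le\Big\lceil\Big(\frac{\beta L}{\mu}+\frac12\Big)\ell\Big\rceil .
$$
*The upper bound is achieved by (1.2) with $\gamma=1/(\mu+\beta L)$.*

*Proof.* See Appendix E. ∎

**Remark 5.4.** For dependent quantizers, the factor $\nu=\chi$ is optimal up to a factor of two. Let $\chi$ be even, $\bar L=\chi L$ and $\mu\le\chi L/2$. Take the two-worker instance of Theorem 5.1(2) with $\chi L/2$ and $\chi\zeta^2/2$ in place of $L$ and $\zeta^2$. Split each loss into $\chi/2$ equal parts, and let each part send $2/\chi$ times the original message. The parts satisfy our assumptions with $L$ and $\zeta$. The master learns nothing new, so the lower bound holds with $\chi S/2$ in place of $S$.

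## 6. Low-Precision and Ternary Quantizers

Theorem 5.1 uses a worst-case URQ. We now show that a standard quantizer also prevents acceleration.

The low-precision quantizer of QSGD [2] with $s$ levels rounds each number $sv^j/\|v\|$ to a neighboring integer, independently and without bias, and multiplies the result by $\|v\|/s$. For $s\le\sqrt d$ it is a URQ with $\beta=\sqrt d/s$. The case $s=1$ is the ternary quantizer as defined in [1].

**Theorem 6.1.** *Let $m=2$, $\zeta=\tau=0$, $T=1$, $\bar L=L\ge4\mu$ and $\ell\ge4$. Let $d$ be odd, and let both workers independently use the low-precision quantizer with $1\le s\le\sqrt d/6$. A master that guarantees $\mathbf E\|x_K-x^\star\|^2\le\varepsilon$ under Assumptions 2.1 and 2.2 needs*
$$
K\ge\min\Big\{\frac d{20},\ \frac{\sqrt d}{s}\cdot\frac L\mu\cdot\frac{\ell}{640\log(3L/\mu)}\Big\}.
$$

*Proof.* See Appendix F. ∎

The bound holds even though gradient norms are transmitted exactly. In high dimension it matches Theorem 4.1 up to the factor $\log(3L/\mu)$.

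## 7. Conclusions and Future Work

With the messages of Q-IAG, the optimal iteration complexity is $\Theta(TS+D)$, and the compression term has leading constant one. Momentum reduces the cost of staleness to a square root of the condition number. It cannot do the same for compression once two workers are involved.

The constant in the delay term and the logarithm in Theorem 6.1 remain to be settled. Our lower bounds use high-dimensional instances with many data rows per worker, so low dimension, rank-one losses or particular quantizers may permit faster methods.

## Appendix A. Proof of Lemma 3.3

After the first $\tau$ iterations, every message is evaluated at $y$. In the remaining $TB$ iterations, every worker reports at least $B$ times.

Let $J_k$ be the set of workers whose messages are retained at iteration $k$, and let $e_{i,k}$ be their quantization errors. The set $J_k$ is fixed before these errors are drawn. Hence the sums $\sum_{i\in J_k}e_{i,k}$ are martingale differences, and $\mathbf E\,G=\nabla f(y)$.

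The conditional second moment of such a sum is at most $\nu\beta\sum_{i\in J_k}\|\nabla f_i(y)\|^2$. Under independence, this holds because cross terms vanish. In general it follows from Cauchy–Schwarz, since at most $\chi$ errors are nonzero in any coordinate. Each worker is retained exactly $B$ times, so
$$
\mathbf E\|G-\nabla f(y)\|^2\le\frac{\nu\beta}B\sum_i\|\nabla f_i(y)\|^2 .
$$
Co-coercivity gives $\sum_i\|\nabla f_i(y)-\nabla f_i(x^\star)\|^2\le L\langle\nabla f(y),y-x^\star\rangle$. The triangle inequality in $\mathbb R^{md}$ completes the proof.

## Appendix B. Proof of Theorem 4.1

Write $F=f-f(x^\star)$ and $V_t=\|z_t-x^\star\|^2+c_tF(w_t)$. Condition on the history before round $t$, and put
$$
g=\nabla f(y_t),\qquad H=\langle g,y_t-x^\star\rangle,\qquad W=\mathbf E\|G_t-g\|^2 .
$$
Then $0\le F(y_t)\le H$ and $\mu\|y_t-x^\star\|^2\le H$. Also, $0\le\lambda_t\le2\theta_t\le1$.

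Let $\bar z=(1-\lambda_t)z_t+\lambda_ty_t$. By convexity and the identity $2\gamma_t(z_t-y_t)=c_t(y_t-w_t)$,
$$
\begin{aligned}
\|\bar z-x^\star\|^2&\le(1-\lambda_t)\|z_t-x^\star\|^2+\lambda_tH/\mu,\\
2\gamma_t\langle g,\bar z-x^\star\rangle&\ge2\gamma_tH+(1-\lambda_t)c_t\big(F(y_t)-F(w_t)\big).
\end{aligned}
$$
Since $G_t$ is unbiased,
$$
\mathbf E\|z_{t+1}-x^\star\|^2=\|\bar z-x^\star\|^2-2\gamma_t\langle g,\bar z-x^\star\rangle+\gamma_t^2(\|g\|^2+W).
$$
The parameters satisfy $c_{t+1}\eta/\bar L=\gamma_t^2$, so smoothness gives
$$
c_{t+1}\mathbf EF(w_{t+1})\le c_{t+1}F(y_t)-2\gamma_t^2\|g\|^2+2\eta\gamma_t^2(\|g\|^2+W).
$$
We add these relations and drop the term $-(1-2\eta)\gamma_t^2\|g\|^2$:
$$
\mathbf EV_{t+1}\le(1-\lambda_t)V_t+\Big(\frac{\lambda_t}\mu-2\gamma_t\Big)H+(c_{t+1}-c_t+\lambda_tc_t)F(y_t)+(1+2\eta)\gamma_t^2W .
$$
Both $c_{t+1}-c_t$ and $\lambda_tc_t$ are at most $2\eta\gamma_t$. The two middle terms therefore sum to at most $-\omega_t\gamma_tH$.

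For the last term, convexity of the square yields
$$
(\zeta+\sqrt{LH})^2=Z_t^2\Big(1-\omega_t+\omega_t\sqrt{\tfrac H{\mu r_t}}\Big)^2\le Z_t^2\Big(1-\omega_t+\frac{\omega_tH}{\mu r_t}\Big).
$$
By Lemma 3.3 and the choice of $B_t$,
$$
(1+2\eta)\gamma_t^2W\le\theta_t(1-\omega_t)r_t+\omega_t\gamma_tH .
$$
The terms in $H$ cancel. Taking full expectations,
$$
\mathbf EV_{t+1}\le(1-\lambda_t)\mathbf EV_t+\theta_t(1-\omega_t)r_t .
$$
We have $V_0\le r_0$ because $c_0=0$, and $\lambda_t-\theta_t(1-\omega_t)=(1-4\eta)\theta_t$. Induction gives $\mathbf EV_t\le r_t$.

Let $N$ be the first index with $r_N\le\varepsilon$. Fewer than $1/\theta$ rounds have $\theta_t<\theta$, and every other round lowers $\log r_t$ by at least $\theta/2$. Hence
$$
N\le\frac{1+2\ell}\theta+1\le\frac{4\ell}\theta,\qquad r_N\ge(1-\eta)\varepsilon .
$$
The function $r\mapsto(\zeta+\sqrt{L\mu r})^2/r^2$ is decreasing, so
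$$
\begin{aligned}
(1-4\eta)\sum_{t<N}\frac{\theta_tZ_t^2}{r_t}
&=\sum_{t<N}(r_t-r_{t+1})\frac{Z_t^2}{r_t^2}
\le\int_{r_N}^{R^2}\frac{(\zeta+\sqrt{L\mu r})^2}{r^2}\,dr\\
&\le\frac1{1-\eta}\Big(\frac{\zeta^2}\varepsilon+4\zeta\sqrt{\frac{L\mu}\varepsilon}+L\mu\ell\Big)
\le\frac{1+2\ell^{-1/2}}{1-\eta}\Big(\frac{\zeta^2}\varepsilon+L\mu\ell\Big).
\end{aligned}
$$
The last step is the arithmetic–geometric mean inequality. For $\eta\le1/8$ we have $1+2\eta\le(1+15\eta)(1-4\eta)(1-\eta)$. Therefore
$$
\sum_{t<N}B_t\le N+(1+15\eta)(1+2\ell^{-1/2})\,\nu S .
$$
The method uses $\tau N+T\sum_{t<N}B_t$ iterations, and $(\tau+T)N\le4D/\eta$.

## Appendix C. An information inequality

Theorems 5.1 and 6.1 rest on the following lemma.

**Lemma C.1.** *Let $A$ be a Haar-distributed orthogonal $n\times n$ matrix, let $b\ne0$ be fixed, and let $q$ be even with $2\le q\le n-3$. A learner, whose history initially consists of a random seed independent of $A$, performs $q$ steps. In step $j$ it chooses $\xi_j$ and sees $A\xi_j$. It then sees a sample from a law $P_j$ that may depend on $A$ and on the history.*

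*Let $P_j^0$ be any law that depends only on the history, and put $I=\sum_j\mathbf E\,\mathrm{KL}(P_j\|P_j^0)$. If the learner's output satisfies $\mathbf E\|\hat z-A^\top b\|^2\le\varepsilon$, then*
$$
(n-q-2)\log\frac{\|b\|^2}\varepsilon\le2I+q\log\frac{en}q .
$$

*Proof.* We may take the queries to be orthonormal. Indeed, each query can be replaced by its normalized component orthogonal to the earlier ones, or by a new orthogonal unit vector if that component vanishes.

Let $\mathbb P$ be the joint law of $A$ and the history. Let $\mathbb P^0$ be the joint law when every $P_j$ is replaced by $P_j^0$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P^0)=I$.

Under $\mathbb P^0$, the extra samples act as internal randomness of the learner. By Haar invariance, each $A\xi_j$ is uniform on the unit sphere orthogonal to the earlier answers. Given the history, $A$ remains a uniform isometry between the orthogonal complements of the queries and of the answers (see also [15, Theorem 3.1]).

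Put $k=n-q$. It follows that the component of $A^\top b$ orthogonal to the queries equals $\rho U$. Here $U$ is conditionally uniform on the unit sphere of a $k$-dimensional space, $\rho$ is determined by the history, and $\rho^2/\|b\|^2\sim\mathrm{Beta}(k/2,q/2)$.

Newton's shell theorem states that $\mathbf E\|a-\rho U\|^{2-k}=\max\{\|a\|,\rho\}^{2-k}$ for fixed $a\in\mathbb R^k$ and $\rho>0$. Projecting $\hat z$ onto the $k$-dimensional space, we obtain
$$
\mathbf E^0\Big(\frac{\|b\|}{\|\hat z-A^\top b\|}\Big)^{k-2}
\le\mathbf E^0\Big(\frac{\|b\|}\rho\Big)^{k-2}
=\frac{\Gamma(n/2)}{\Gamma(k/2)\,(q/2)!}
\le\Big(\frac{en}q\Big)^{q/2}.
$$
The Donsker–Varadhan inequality $\mathbf Eg\le\mathrm{KL}(\mathbb P\|\mathbb P^0)+\log\mathbf E^0e^g$ now gives
$$
(k-2)\,\mathbf E\log\frac{\|b\|}{\|\hat z-A^\top b\|}\le I+\frac q2\log\frac{en}q .
$$
By Jensen's inequality, the left-hand side is at least $\frac{k-2}2\log(\|b\|^2/\varepsilon)$. ∎

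## Appendix D. Proof of Theorem 5.1

Suppose that $K$ iterations suffice in every dimension, and let $x_0=0$.

### D.1. The instance for claims 1 and 2

All workers report without delay at iterations $T-1,2T-1,\dots$, so each reports $K'=\lfloor K/T\rfloor$ times. Let $h=\lceil\mu/L\rceil$, and choose $\phi\in(0,\pi/4]$ with $\sin^2\phi=\mu/(2hL)$. By (5.1), $2h\le m$.

Write $x=(u,y,z)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$, and let $A$ be Haar orthogonal. The parameters $b,w\in\mathbb R^n$, $\zeta_0\ge0$ and $\delta\in[0,1/2]$ are chosen below. Put $\psi(u)=\zeta_0u+\frac\mu{2h}\max\{u,0\}^2$. For $i\le2h$ define
$$
f_i(x)=\frac L2\big\|y\cos\phi+(-1)^i(Az-b)\sin\phi\big\|^2-\frac\mu{2h}\langle w,z\rangle+\psi\big((-1)^iu\big),
$$
and set the other losses to zero. Each $f_i$ is convex and $L$-smooth, and
$$
f(x)=\frac\mu2u^2+hL\cos^2\!\phi\,\|y\|^2+\frac\mu2\|Az-b\|^2-\mu\langle w,z\rangle .
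$$
The eigenvalues of the Hessian lie in $[\mu,2hL]$, so Assumption 2.1 holds.

With $p=L(y\cos\phi+(-1)^i(Az-b)\sin\phi)$, the gradient $v=\nabla f_i(x)$ has blocks satisfying
$$
|v_u|\ge\zeta_0,\qquad v_y=p\cos\phi,\qquad v_z=(-1)^iA^\top p\,\sin\phi-\frac{\mu w}{2h}.
$$
The product $Az$ determines $p$, $v_u$ and $v_y$. Moreover,
$$
x^\star=(0,0,A^\top b+w),\qquad\sum_i\|\nabla f_i(x^\star)\|^2=2h\zeta_0^2+L\mu\cos^2\!\phi\,\|w\|^2. \tag{D.1}
$$

The quantizer adds independent $\mathcal N(0,\beta M(v)/n)$ noise to each nonzero coordinate of $v_z$, where
$$
M(v)=\min\Big\{\|v\|^2,\ (1-\delta)\big(\zeta_0^2+\|v_y\|^2/\cos^2\phi\big)\Big\}.
$$
This is a URQ with parameter $\beta$, and it depends on neither $A$ nor $w$.

We compare it with an *ideal experiment*. For each of the $q=2hK'$ messages of the first $2h$ workers, a learner sees $Az$ and a sample from
$$
\mathcal N\Big(v_z,\ \frac{\beta(1-\delta)(\zeta_0^2+\|p\|^2)}n\,I_n\Big). \tag{D.2}
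$$
The learner uses these observations to run the master.

### D.2. Proof of claim 1

Take $w=0$, $\zeta_0=\delta=0$ and $\|b\|=R$. Then Assumption 2.2 holds with $\zeta=0$, and $M(v)=\|p\|^2$. Without messages the average error is at least $R^2$, so $K'\ge1$.

Let $P_j^0$ be (D.2) with its mean replaced by zero. Each message contributes at most $n\sin^2\phi/(2\beta)$ to $I$. Thus
$$
I\le\frac{nK'\mu}{2\beta L}.
$$

To reproduce $Q(v)$, the learner must erase the noise on the zero coordinates of $v_z$. Let $\mathcal V$ be the span of its queries so far. If $p\in A\mathcal V$, or if the $l$th basis vector lies in $\mathcal V$, it can compute $(A^\top p)^l$ and erase the noise when this value is zero. Otherwise, $(A^\top p)^l$ has a continuous conditional law under $\mathbb P^0$ and is almost surely nonzero. Since $I<\infty$, it is almost surely nonzero under $\mathbb P$ as well. The simulation is therefore exact.

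Lemma C.1 gives
$$
(n-q-2)\,\ell\le\frac{nK'\mu}{\beta L}+q\log\frac{en}q .
$$
Dividing by $n$ and letting $n\to\infty$ yields $K'\ge\beta L\ell/\mu$. Since $K\ge TK'$, claim 1 follows.

### D.3. Proof of claim 2

Fix $\delta\in(0,1/2]$ with $e^\ell\ge8/\delta$. If $\zeta^2<2L\mu\varepsilon/\delta^3$, the preceding bound already gives
$$
K'\ge\frac S{1+2/(\delta^3\ell)}. \tag{D.3}
$$
Otherwise, take
$$
\|b\|=R/2,\qquad2h\zeta_0^2=(1-\delta)\zeta^2,\qquad w\sim\mathcal N\Big(0,\frac\varepsilon{\delta n}I_n\Big),
$$
with $w$ independent of $A$.

*Reduction to the ideal experiment.* The event $\mathcal G=\{\|w\|^2\le2\varepsilon/\delta\}$ has probability tending to one as $n\to\infty$. On $\mathcal G$ we have $\|w\|\le R/2$ and $L\mu\|w\|^2\le\delta^2\zeta^2$. Assumption 2.2 then follows from (D.1). Young's inequality and $\mu\le hL$ also give, on $\mathcal G$,
$$
\|v_z\|^2\ge(1-\delta)\|p\|^2\sin^2\phi-\frac{1-\delta}\delta\cdot\frac{\mu^2\|w\|^2}{4h^2}\ge(1-\delta)\|p\|^2\sin^2\phi-\delta\zeta_0^2 .
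$$
Hence $M(v)=(1-\delta)(\zeta_0^2+\|p\|^2)$ on $\mathcal G$.

In the ideal experiment, the law of $w$ given $A$ and the past is a nondegenerate Gaussian. All coordinates of $v_z$ are therefore almost surely nonzero, and the ideal and actual messages agree on $\mathcal G$.

Project the master's output onto the ball of radius $R$, and let $\hat z$ be its last block. The projection does not increase the error on $\mathcal G$. The complement contributes at most $\mathbf E[(2R+\|w\|)^2\mathbf 1_{\mathcal G^c}]=o(1)$. In the ideal experiment we thus have
$$
\mathbf E\|\hat z-A^\top b-w\|^2\le\varepsilon+o(1).
$$

Let $p_j$ be the vector $p$ of the $j$th message, and define
$$
\Lambda=\frac1{2h}\,\mathbf E\sum_{j=1}^q\frac{\|p_j\|^2}{\zeta_0^2+\|p_j\|^2}\in[0,K'].
$$
We show that learning $A^\top b$ forces $\Lambda$ to be large, while learning $w$ forces $K'-\Lambda$ to be large.

*Learning $A^\top b$.* Reveal $w$ as part of the seed, and let $P_j^0$ be (D.2) with mean $-\mu w/(2h)$. Then $I=n\Lambda\mu/(2(1-\delta)\beta L)$. Lemma C.1, applied to $\hat z-w$, gives
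$$
\Lambda\ge(1-\delta)\frac{\beta L}\mu(\ell-\log4)-o(1). \tag{D.4}
$$

*Learning $w$.* Reveal $A$ instead. Each sample (D.2) is now a Gaussian measurement of $\mu w/(2h)$ whose variance is determined by the past. The posterior covariance of $w$ has trace
$$
\Big(\frac\delta\varepsilon+\sum_{j=1}^q\frac{\mu^2}{4h^2\beta(1-\delta)(\zeta_0^2+\|p_j\|^2)}\Big)^{-1}.
$$
The mean of this trace bounds the error of $\hat z-A^\top b$ as an estimate of $w$ from below. By Jensen's inequality,
$$
\varepsilon+o(1)\ge\Big(\frac\delta\varepsilon+\frac{\mu^2(K'-\Lambda)}{(1-\delta)^2\beta\zeta^2}\Big)^{-1}.
$$
Thus $K'-\Lambda\ge(1-\delta)^3\beta\zeta^2/(\mu^2\varepsilon)-o(1)$. Adding (D.4) and letting $n\to\infty$, we find
$$
K'\ge(1-\delta)^3\frac{\beta\zeta^2}{\mu^2\varepsilon}+(1-\delta)\frac{\beta L}\mu(\ell-\log4). \tag{D.5}
$$

For each admissible $\delta$, one of (D.3) and (D.5) holds. With $\delta=1/2$ and $\ell\ge8$, each implies $K'\ge S/8$. With $\delta=\ell^{-1/4}$ and $\ell>81$, each implies $K'\ge(1-3\ell^{-1/4})S$. The latter bound is trivial for $\ell\le81$.

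### D.4. Proof of claim 3

Use the identity quantizer and $f_i=F/m$, where $F$ is $\mu$-strongly convex and $\bar L$-smooth. Put $T'=\max\{\tau+1,T\}$. If $T'=\tau+1$, let all workers report at every iteration with delay $k\bmod T'$. Otherwise, let them report without delay at the multiples of $T$. In both cases the master sees $\nabla F$ at only $N=\lceil K/T'\rceil$ points.

Let $\kappa=\bar L/\mu\ge2$ and $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We show that
$$
\varepsilon\ge\varrho^{2N}R^2. \tag{D.6}
$$

Fix $M>N$, $\delta>0$ and $\rho>a>0$. Let $e_1,\dots,e_M$ be a uniformly random orthonormal frame in $\mathbb R^d$. Write $x^{(j)}=\langle e_j,x\rangle$ and $x^{(0)}=a$, and call the constraint $|x^{(j)}-x^{(j-1)}|\le\delta$ *link $j$*. Let $C_1$ and $C_2$ consist of the points of norm at most $\rho$ that satisfy all odd links and all even links, respectively. The function
$$
F(x)=\frac\mu2\|x\|^2+\frac{\bar L-\mu}4\big(\operatorname{dist}^2(x,C_1)+\operatorname{dist}^2(x,C_2)\big)
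$$
has the required constants. Its gradient is determined by $x$ and the projections of $x$ onto $C_1$ and $C_2$.

Consider a modified run in which query $t$ is answered using only links $1,\dots,t$. By induction, query $t$ depends only on the seed and on $e_1,\dots,e_{t-1}$. For the set containing link $t$, the projection also depends on $e_t$, and the omitted links involve only vectors $e_j$ with $j>t$. For the other set, the projection does not depend on $e_t$, and the omitted links involve only vectors $e_j$ with $j\ge t$.

In either case, the inner product of the projection with any such $e_j$ has second moment at most $\rho^2/(d-N)$. As $d\to\infty$, all these projections satisfy their omitted links with probability tending to one. They are then the true projections, and the two runs coincide.

For the same reason, the output, projected onto the ball of radius $R$, has $x^{(j)}\to0$ in probability for $j>N$. The minimizer lies in the span of the frame, and its coordinates depend on neither $d$ nor the frame. Therefore $\varepsilon\ge\sum_{j>N}(x^{\star(j)})^2$ whenever $\|x^\star\|\le R$.

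As $\delta\to0$ and $\rho\to\infty$, the function $F$ converges pointwise to
$$
\frac\mu2\|x\|^2+\frac{\bar L-\mu}4(x^{(1)}-a)^2+\frac{\bar L-\mu}8\sum_{j=2}^M(x^{(j)}-x^{(j-1)})^2 .
$$
By strong convexity, the minimizers converge as well. The optimality conditions for $j\ge2$ show that the limiting minimizer has coordinates proportional to $\varrho^j+\varrho^{2M+1-j}$. Choose $a$ so that its norm is arbitrarily close to $R$ from below. Letting $M\to\infty$ proves (D.6).

For $\kappa\ge2$ we have $\log\varrho^{-2}=4\operatorname{artanh}(\kappa^{-1/2})\le5/\sqrt\kappa$. Hence $N\ge\ell\sqrt\kappa/5\ge2$, and
$$
K\ge T'(N-1)\ge\frac{(\tau+T)N}4\ge\frac D{20}.
$$

## Appendix E. Proof of Corollary 5.3

The lower bound is Theorem 5.1(1). For the upper bound, put $r=\|x_k-x^\star\|^2$ and $H=\langle\nabla f(x_k),x_k-x^\star\rangle\ge\mu r$. The standard inequality [12, Theorem 2.1.12] reads $\|\nabla f(x_k)\|^2\le(\bar L+\mu)H-\mu\bar Lr$. Together with Lemma 3.3 for $B=1$, it gives, conditionally on $x_k$,
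$$
\mathbf E\|x_{k+1}-x^\star\|^2\le(1-\gamma^2\mu\bar L)\,r-\gamma\big(2-\gamma(\bar L+\mu+\beta L)\big)H .
$$
The coefficient of $H$ is nonpositive because $\beta L\ge\bar L-\mu$. Replacing $H$ by $\mu r$ bounds the right-hand side by $(1-\gamma\mu)r=r/(1+\mu/(\beta L))$. The claim follows from $1/\log(1+a)\le1/a+1/2$ for $a>0$.

## Appendix F. Proof of Theorem 6.1

*The instance.* Let $d=2n+1$, $x_0=0$ and $x=(y,z)\in\mathbb R^n\times\mathbb R^{n+1}$. Let $\mathbf e=(1,\dots,1)/\sqrt{n+1}$, and let the columns of $E$ be an orthonormal basis of $\mathbf e^\perp$. Take $A$ Haar orthogonal, $\|b\|=R$ and $\cos\phi=1-2\mu/L$. Then $\sin^2\phi\le\delta:=4\mu/L\le1$. Define
$$
\Phi(x)=\big(\langle\mathbf e,z\rangle,\ y\cos\phi+(AE^\top z-b)\sin\phi\big).
$$
The linear part of $\Phi$ has orthonormal rows. Let $\Pi$ be the projection onto the cone $\{(a,p):\|p\|\le a\}$, and set
$$
f_1(x)=\frac L4\|\Pi(\Phi(x))\|^2,\qquad f_2(x)=\frac L4\|\Pi(-\Phi(x))\|^2+\frac L4\|y\|^2 .
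$$
The function $\frac12\|\Pi(\cdot)\|^2$ is convex with gradient $\Pi$, so both losses are convex and $L$-smooth. Since the cone is self-dual, Moreau's decomposition gives
$$
f(x)=\frac L4\big(\|\Phi(x)\|^2+\|y\|^2\big).
$$
The eigenvalues of its Hessian are $L/2$ and $\frac L2(1\pm\cos\phi)$, which lie in $[\mu,L]$. Both gradients vanish at $x^\star=(0,EA^\top b)$. Thus Assumptions 2.1 and 2.2 hold with $\zeta=0$.

Up to a known sign, the $z$-block of a worker's gradient $v$ is
$$
a\mathbf e+EA^\top p\,\sin\phi,\qquad\|p\|\le a .
$$
The product $AE^\top z$ determines $a$, $p$, the $y$-block and $\|v\|$. A learner that sees this product can therefore quantize the $y$-block itself. Its only further observation is the vector of rounded integers in the $z$-block.

If $a=0$, that vector is zero and contributes nothing to $I$. Otherwise its entries are independent unbiased roundings of numbers $t(1+e_j)$, where
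$$
t=\frac{sa}{\|v\|\sqrt{n+1}}\le\frac s{\sqrt{n+1}}\le\frac14,\qquad\sum_je_j^2\le(n+1)\delta .
$$

*Information in one coordinate.* Use the reference law $P^0=(1-t\delta)\,\mathrm{Ber}(t)+t\delta\,\pi$ on $\mathbb Z$, where $\pi(k)=2^{-|k|}/3$. It depends only on the learner's history. Let $P$ be the law of the rounding $X$ of $t(1+e_j)$. We claim that
$$
\mathrm{KL}(P\|P^0)\le4te_j^2\log(12/\delta)+2t\delta. \tag{F.1}
$$

If $|e_j|\le1$, then $P=\mathrm{Ber}(t(1+e_j))$. We use $P^0\ge(1-t\delta)\mathrm{Ber}(t)$ and bound relative entropy by the chi-square divergence:
$$
\mathrm{KL}(P\|P^0)\le\frac{te_j^2}{1-t}-\log(1-t\delta)\le2te_j^2+2t\delta .
$$

If $|e_j|>1$, then $\mathbf E|X|=t|1+e_j|\le2t|e_j|$. The outcome zero contributes at most $-\log P^0(0)\le3t$. For $k\ne0$ we have $P(k)\le2t|e_j|$, and hence $P(k)/P^0(k)\le6|e_j|2^{|k|}/\delta$. The nonzero outcomes therefore contribute at most
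$$
2t|e_j|\log(12|e_j|/\delta)\le2te_j^2\log(12/\delta).
$$
This proves (F.1) in both cases.

*Conclusion.* Summing (F.1) over the coordinates bounds the information in one message by $5s\sqrt{n+1}\,\delta\log(12/\delta)$. For $q=2K$ messages,
$$
I\le40Ks\sqrt{n+1}\,\frac\mu L\log\frac{3L}\mu .
$$
As in Appendix D.2, $K\ge1$. If $K>n/8$, then $K\ge d/20$. Otherwise $n-q-2\ge n/2$, because $d\ge36$. Since $q\log(en/q)\le n$ and $\ell\ge4$, Lemma C.1 gives $I\ge n\ell/8$. Comparing the two bounds on $I$ and using $n/\sqrt{n+1}\ge\sqrt d/2$ completes the proof.
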